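# A Short Proof That Revised Prioritized Planning Succeeds When Start- and Goal-Avoiding Paths Exist

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prioritized planning coordinates mobile robots by making each robot give way to those ranked above it. Čáp, Novák, Kleiner and Selecký proved that a revised form of the method, run with a complete single-robot planner, succeeds under a condition on paths. Every robot must have a finite-length path to its goal that avoids the starts of lower-priority robots and the goals of higher-priority robots.

We give a shorter proof under the same hypotheses. We a) obtain both the existence of a sequential solution and the success of the centralized algorithm from one lemma about two robots, without induction, and b) treat both decentralized algorithms, over a reliable order-preserving channel, with one inequality that limits $n$ robots to $2^n-1$ planner calls. The underlying waiting maneuver is the original one. For the existence statement alone, arguments as short as ours were already known.

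*Note to Practitioners*—Suppose that the path condition holds, that the planner finds a trajectory whenever one exists, and that messages arrive reliably and in order. Then the guarantee does not depend on which feasible trajectories the planner picks, and a robot that plans against outdated trajectories still finds an answer.

## I. Introduction

Robots that share a workspace must reach their goals without colliding. Deciding whether they can is strongly NP-hard for discs among polygonal obstacles [2]. A common practical response is prioritized planning [3], in which each robot treats the higher-priority robots as moving obstacles. The method can fail on solvable instances.

Čáp et al. [1] introduced Revised Prioritized Planning (RPP), in which a robot must also keep off the starts of lower-priority robots. Their main theorem states that a sequential solution exists if each robot has a path that avoids those starts and the goals of higher-priority robots. They go on to show that, with a complete planner, RPP solves every such instance. Given reliable ordered communication, so do its synchronized decentralized version SD-RPP, which builds on Velagapudi et al. [4], and its asynchronous version AD-RPP.

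Moving robots one at a time is an older idea; see van den Berg et al. [5]. Gregoire et al. [6, Theorem 3] write down such a schedule for robots on fixed paths. Ma et al. [7, Theorem 3] describe it in two sentences for well-formed instances on graphs. These two short arguments exhibit a single solution, whereas the guarantee for RPP must cover whatever trajectories the planner has returned so far. Later guarantees of that kind [8], [9] reuse the maneuver of [1]: wait until the others have parked, then go.

This paper makes two simplifications. 1) We state the maneuver for a single pair of robots. The existence theorem and the success of every planner call then follow by choosing a departure time. 2) We prove termination of both decentralized algorithms at once by counting planner calls. No result from the literature is used in the proofs. Section V separates what is borrowed from what is changed. Statement numbers for [1] refer to its arXiv version.

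## II. Problem Definition

Robots $1,\dots,n$, listed from the highest priority to the lowest, move in a workspace $\mathcal W\subseteq\mathbb R^2$. Robot $i$ has a start $s_i$, a goal $g_i$ and a maximum speed $v_i>0$. When centered at $x$, it occupies the disc $R_i(x)$.

A *satisfying path* for robot $i$ is a curve of finite length from $s_i$ to $g_i$ along which its body stays in $\mathcal W$. Finite length is implicit in [1], whose proof has each path traversed in finite time.

A *satisfying trajectory* is a map $\pi:[0,\infty)\to\mathcal W$ that begins at $s_i$, respects the speed limit, keeps the body in $\mathcal W$, and equals $g_i$ from some finite time on. Trajectories of two robots are *conflict-free* if the two bodies are disjoint at every time.

**Problem 1** (Trajectory Coordination). Find satisfying trajectories $\pi_1,\dots,\pi_n$ that are pairwise conflict-free.

A solution is *sequential* if the robots move one at a time in priority order.

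### Notation

Following [1], we write

$$S^i=R_i(s_i),\qquad G^i=R_i(g_i),\qquad S^{>i}=\bigcup_{j>i}S^j,\qquad G^{<i}=\bigcup_{j<i}G^j .$$

A path or trajectory is *$X$-avoiding* if the body of the robot following it never meets $X$. A trajectory of robot $i$ is *admissible* if it is satisfying and $S^{>i}$-avoiding. The hypothesis of [1] is the following.

> **(C)** Every robot $i$ has a satisfying path $p_i$ that is $S^{>i}$-avoiding and $G^{<i}$-avoiding.

### Assumptions on Communication

These assumptions matter only in Section IV. Each broadcast reaches every robot once, after a finite delay, and messages from one sender arrive in the order sent. Each robot handles events one at a time, each in finite time.

## III. Prioritized Planning

A higher-priority robot can obstruct robot $i$ while it is moving or after it has parked. Robot $i$ escapes the first danger by staying at its start, and the second by using $p_i$.

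Assume (C), and let $d_i$ be the length of $p_i$ divided by $v_i$. For $T\ge0$, let $\varphi_i^T$ be the trajectory that waits at $s_i$ until time $T$, follows $p_i$ at speed $v_i$, and stays at $g_i$ from time $T+d_i$ on. It visits only points of $p_i$, so it is admissible.

**Lemma 2.** *Assume (C) and let $j<i$. If an admissible trajectory $\pi$ of robot $j$ stays at $g_j$ from time $T$ on, then $\pi$ and $\varphi_i^T$ are conflict-free.*

*Proof.* Before time $T$, robot $i$ occupies $S^i\subseteq S^{>j}$, which $\pi$ avoids. From time $T$ on, robot $j$ occupies $G^j\subseteq G^{<i}$, which $p_i$ avoids. ∎

The main theorem of [1] follows by giving the robots consecutive time slots.

**Theorem 3.** *If (C) holds, a sequential conflict-free solution exists.*

*Proof.* Give robot $i$ the trajectory $\varphi_i^{T_i}$, where $T_i=d_1+\dots+d_{i-1}$. Each robot $j<i$ has parked by time $T_j+d_j\le T_i$, so Lemma 2 applies to every pair. ∎

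### Revised Prioritized Planning

The single-robot planner $\text{Best-traj}_i(H)$ receives a finite set $H$ of trajectories of higher-priority robots. It either returns an admissible trajectory of robot $i$ that is conflict-free with every member of $H$, or reports failure. It is *complete* if it always halts and fails only when no such trajectory exists. The planner in [1] returns an optimal trajectory, while we allow any choice.

**Algorithm 1: RPP**

```
for i = 1, ..., n:
    π_i ← Best-traj_i({π_1, ..., π_(i-1)})
    if the call failed: report failure and stop
```

#### Properties

**Corollary 4.** *Assume (C) and a complete planner. Then $\text{Best-traj}_i(H)$ succeeds for every finite set $H$ of admissible trajectories of higher-priority robots. In particular, RPP returns a conflict-free solution.*

*Proof.* Choose a time $T\ge 0$ by which all members of $H$ have parked. By Lemma 2, $\varphi_i^T$ is a valid answer, so the call succeeds.

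RPP passes only planner outputs to the planner, and these are admissible by definition, so none of its calls fails. For $j<i$, the trajectory $\pi_i$ was planned to be conflict-free with $\pi_j$. ∎

The members of $H$ may be outdated and may collide with one another. The corollary therefore applies unchanged when the robots plan concurrently.

## IV. Decentralized Algorithms

Robot $i$ keeps a trajectory $\pi_i$, initially undefined, and a store $H_i$, initially empty. When it receives a trajectory from a robot $j<i$, it puts that trajectory in $H_i$ in place of any earlier one from $j$. It ignores all other messages. Both decentralized algorithms of [1] repeat the following operation.

**Algorithm 2: Check, for robot $i$**

```
if π_i is undefined or conflicts with a member of H_i:
    π_i ← Best-traj_i(H_i)
    if the call failed: report failure and stop
    broadcast π_i
```

### Synchronized and Asynchronous Implementations

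SD-RPP works in rounds. In a round, every robot performs a check, and then all messages are delivered. The algorithm ends after the first round in which nothing is broadcast.

In AD-RPP, every robot performs a check at the outset and again after each message from a higher-priority robot. The algorithm ends when no robot is computing and no message is pending.

#### Properties

**Proposition 5.** *Assume (C), a complete planner, and the communication model of Section II. Then every run of SD-RPP or AD-RPP terminates with a conflict-free solution, after at most $2^n-1$ planner calls.*

*Proof.* Stores contain only planner outputs, so by Corollary 4 no call fails.

Let $m_i\le\infty$ be the number of calls made by robot $i$, which is also its number of broadcasts. A call leaves $\pi_i$ conflict-free with $H_i$, so robot $i$ cannot call again until it has received another message from a higher-priority robot. Hence

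$$m_i\le 1+m_1+\dots+m_{i-1}. \tag{1}$$

This gives $m_i\le2^{i-1}$, and so at most $2^n-1$ broadcasts in all. Every non-final round of SD-RPP contains a broadcast, and every non-initial check of AD-RPP is prompted by one, so both algorithms terminate.

Messages arrive in order, and every update of a store is followed by a check. The last check of robot $i$ is therefore made against the final trajectories of robots $1,\dots,i-1$, and it leaves $\pi_i$ conflict-free with all of them. ∎

The last two paragraphs of this proof use neither (C) nor the avoidance of starts. They thus apply to arbitrary instances, and also to the classical variants SD-PP and AD-PP of [1], which do not avoid starts. There too, at most $2^n-1$ calls are made, and a run with no reported failure ends with a conflict-free solution.

## V. Comparison with Earlier Proofs

The table shows how the nine statements proved in [1] are covered.

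| Claim | Proof in [1] | Proof here |
|---|---|---|
| A sequential solution exists (Theorem 2) | Induction that maintains an invariant on the trajectories built so far | Lemma 2, with $T$ a partial sum |
| No planner call fails (Corollary 3, Propositions 7 and 10) | That induction is reopened for RPP, and the construction is repeated for SD-RPP and carried over to AD-RPP | Lemma 2, with $T$ the latest arrival |
| The decentralized algorithms terminate (Proposition 4, Corollary 5, Proposition 8) | A second induction, on robots eventually falling silent, with three cases | Inequality (1), which also gives an explicit bound |
| Their output is conflict-free (Propositions 6 and 9) | Inspection of the final store | The same argument |

The waiting maneuver is due to [1]. So is the observation, made in the proof of their Proposition 7, that every stored trajectory avoids the planning robot's start. We use that observation from the outset and for one pair at a time, which makes the first induction unnecessary. The schedule in Theorem 3 is the one found in [1], [6] and [7].

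Inequality (1) is a counting form of the principle that disturbances travel only down the priority order. That principle underlies the termination proof of [1] and, earlier, that of asynchronous backtracking [10]. Solving (1) is the only recursion left in the argument.

### Limitations

We do not improve on the schedule arguments of [6] and [7] for bare existence, and we contribute no new geometric idea. The simplification concerns the full guarantee, which covers arbitrary planner outputs and all three algorithms. Of that guarantee we know of no shorter proof. We do not claim that the bound $2^n-1$ is attained.

## VI. Conclusion

Under condition (C), a robot that departs after a higher-priority robot has parked cannot collide with it, provided that the latter followed an admissible trajectory. This fact yields a sequential solution and shows that a complete planner never fails in revised prioritized planning. With reliable ordered communication, a count of planner calls extends the guarantee to both decentralized implementations.
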